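\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fr}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Spiked covariance estimation under arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a spiked covariance matrix is estimated from data with independent non-Gaussian components, eigenvalue shrinkage leaves information unused. We determine how much. In the proportional regime, with $o(p)$ spikes in uniformly random directions and any noise law with four moments, we find the exact asymptotic optimal risk, over all estimators, for the covariance matrix and for its principal subspace. It depends on the noise only through its Fisher information. One polynomial-time spectral estimator attains it without knowing the noise law, the spikes or their number. In particular, consistent estimation is possible if and only if the Fisher information is infinite, as it is for uniform or binary noise.
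\end{abstract}

\section{Introduction}

Data in genetics, finance and signal processing often have about as many variables as observations, and a few directions of unusually high variance. The standard description is the spiked covariance model \cite{J01}. One observes $Y=\Sigma^{1/2}X\in\R^{p\times n}$, where $X$ has independent standardized entries and $\Sigma$ is a low-rank perturbation of the identity.

The sample covariance matrix is well understood in this model. Weak spikes are lost in the bulk of its spectrum \cite{BBP}, and strong spikes give eigenvectors at a positive angle from the truth \cite{Paul,JL09}. The usual response is to keep these eigenvectors and shrink the eigenvalues \cite{LW12}. Donoho, Gavish and Johnstone \cite{DGJ} found the optimal way to do so for Gaussian data. The limiting eigenvalues are the same for all noise laws with four moments \cite{BS06}, but this does not tell us whether other estimators could do better.

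When the noise is \emph{added} to a low-rank signal, they can. Applying the score function of the noise to each entry multiplies the signal-to-noise ratio by the Fisher information \cite{LKZ,PWBM}, even if the density must be estimated \cite{MRY}. Recent work on additive models extends to optimal weak detection \cite{Weak26}. These arguments use the independence of the entries given the signal. That fails for $\Sigma^{1/2}X$, where the low-rank term is built from the noise itself.

The closest work is by Jung, Chung and Lee \cite{JCL21,JCL23}. For fixed rank and a known smooth, positive, symmetric density with all moments, they identify the best entrywise transformation to apply before principal component analysis (PCA). This leaves three questions.
\begin{itemize}
\item Optimality. What is the smallest error over \emph{all} estimators? To our knowledge this was not known for any non-Gaussian law.
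\item Generality. What happens for skewed, bounded or discrete noise, or for a growing number of spikes?
\item Adaptation. What is the cost of not knowing the noise law?
\end{itemize}
We answer all three, for uniformly random principal directions.

Section~\ref{sec:summary} summarizes the answers and Section~\ref{sec:examples} evaluates them for some familiar laws. Section~\ref{sec:model} gives the model and the theorems, Section~\ref{sec:rep} constructs the estimator, and Section~\ref{sec:conc} discusses their scope. The Appendix contains the proofs.

\section{Executive summary}\label{sec:summary}

Suppose $p/n\to c$ and $\Sigma$ has eigenvalues $1+\lambda_1,\ldots,1+\lambda_r$ above one. Let $F\in[1,\infty]$ be the Fisher information of the noise. Definition~\ref{def:m} gives an explicit number $m_F(\lambda)\in[0,1]$, which is the largest attainable squared cosine with a principal direction of strength $\lambda$. The optimal squared Frobenius error for $\Sigma$ is
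\[
\sum_{k=1}^r\lambda_k^2\{1-m_F(\lambda_k)^2\}+o(r).
\]
The construction attaining it suggests the following guidelines.
\begin{itemize}
\item Transform one side of the sample covariance matrix. That is, decompose $Y\varphi(Y)^\top+\varphi(Y)Y^\top$, with $\varphi$ applied entrywise, in place of $\varphi(Y)\varphi(Y)^\top$.
\item Use different transformations for spikes of different strengths.
\item Select the transformations on a small held-out sample. To first order, this costs nothing.
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Noise with finite Fisher information}
Gaussian noise has $F=1$, and $m_1(\lambda)=(1-c/\lambda^2)_+/(1+c/\lambda)$ is the classical overlap of PCA. The error above is then the Frobenius loss of optimal shrinkage \cite{DGJ}. Every other law has $F>1$; for instance, Laplace noise has $F=2$. Table~\ref{tab} shows the effect.

\begin{table}[ht]
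\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Fisher information & $\lambda=1/2$ & $\lambda=1$ & $\lambda=2$\\
\midrule
$F=1$ (Gaussian) & 0 & 0 & 0.50\\
$F=2$ (Laplace) & 0 & 0.24 & 0.64\\
$F=10$ & 0.28 & 0.70 & 0.88\\
$F=\infty$ (uniform, binary) & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{The optimal squared cosine $m_F(\lambda)$ when $c=1$, computed from \eqref{eq:m}.}
\label{tab}
\end{table}

\subsection{Binary noise}
If the entries of $X$ are random signs, those of $Y$ are mostly close to $\pm1$, and the small displacements carry the signal. The function $\sin(\pi x)$ vanishes at $\pm1$ and has the same slope at both points. It therefore removes the noise and keeps the displacements. The theorems show that this can be done to any desired accuracy exactly when $F=\infty$, which includes every law with an atom and every density with a jump.

\section{Spiked covariance model}\label{sec:model}

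\begin{defn}[Spiked covariance model]
Let $X\in\R^{p\times n}$ have independent entries distributed as a variable $\xi$ with mean zero and variance one. Independently, let $U=[u_1|\cdots|u_r]$ be uniform among $p\times r$ matrices with orthonormal columns. Given $\lambda_1,\ldots,\lambda_r>0$, put
\[
\Lambda=\diag(\lambda_k),\qquad \Delta=U\Lambda U^\top,\qquad \Sigma=I+\Delta .
\]
We observe $Y=\Sigma^{1/2}X=X+PX$, where $P=U\diag(\gamma_k)U^\top$ and $\gamma_k=\sqrt{1+\lambda_k}-1$.
\end{defn}

\begin{defn}[Fisher information]
Let $F=\sup\{\E\psi'(\xi)\}^2/\E\psi(\xi)^2$, the supremum being over smooth compactly supported $\psi$ with $\E\psi(\xi)^2>0$.
\end{defn}

This is finite if and only if $\xi$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals that integral \cite[Theorem 4.2]{Huber}. We have $F\ge1$, with equality only for Gaussian $\xi$.

\begin{defn}[Optimal overlap]\label{def:m}
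For $\lambda,c>0$ and $1\le F<\infty$, let $\gamma=\sqrt{1+\lambda}-1$, and let $\mu_+>0\ge\mu_->-1$ be the roots of
\[
\mu^2-(2\gamma+\gamma^2F)\mu-\gamma^2(F-1)=0 .
\]
Define $m_F(\lambda)$ as the solution $m\in(0,1)$ of
\begin{equation}\label{eq:m}
(1-m)\left(\frac{\mu_+^2}{1+m\mu_+}+\frac{\mu_-^2}{1+m\mu_-}\right)=c ,
\end{equation}
and as zero if there is no such solution. Set $m_\infty(\lambda)=1$.
\end{defn}

The left side of \eqref{eq:m} decreases strictly in $m$, so the solution is unique, and $m_F(\lambda)$ is continuous in $(\lambda,c,F)$. Since $(1+\mu_+)(1+\mu_-)=1+\lambda$, both roots move away from zero as $F$ grows, and $\mu_+\to\infty$. Hence $m_F(\lambda)$ increases to one with $F$, strictly once it is positive.

\subsection{Asymptotics}

\begin{assume}\label{ass}
The law of $\xi$ is fixed, with $\E\xi^4<\infty$. As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $1\le r=o(p)$. The $\lambda_k$ are deterministic, may depend on $n$, and lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.
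\end{assume}

This assumption is in force throughout. Write
\[
m_k=m_F(\lambda_k),\qquad \mathcal R_n=\sum_{k=1}^r\lambda_k^2(1-m_k^2).
\]

\begin{thm}[Lower bound]\label{thm:lower}
The following hold for all estimators, including randomized ones that know the law of $\xi$ and $\Lambda$.
\begin{enumerate}
\item[i.] If $V$ is an orthogonal projection computed from $Y$, with rank bounded by a deterministic $o(p)$, then $\max_k(\E\|Vu_k\|^2-m_k)\le o(1)$.
\item[ii.] Every estimator $\tilde\Sigma$ satisfies $\E\fr{\tilde\Sigma-\Sigma}^2\ge\mathcal R_n-o(r)$.
\end{enumerate}
\end{thm}

\begin{thm}[Adaptive attainment]\label{thm:upper}
The polynomial-time estimator $\hat\Sigma$ of Definition~\ref{def:est}, whose only input is $Y$, has the following properties.
\begin{enumerate}
\item[i.] $\fr{\hat\Sigma-\Sigma}^2\le\mathcal R_n+o_{\Prob}(r)$.
\item[ii.] The projection $\hat V$ onto its $r$ leading eigenvectors satisfies $\E\fr{\hat VU}^2=\sum_km_k+o(r)$.
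\end{enumerate}
\end{thm}

\begin{cor}[Consistency]
There is an estimator with $\fr{\tilde\Sigma-\Sigma}^2=o_{\Prob}(r)$ if and only if $F=\infty$.
\end{cor}

For the necessity, project $\tilde\Sigma$ onto the Frobenius ball of radius $\fr\Lambda$ about $I$. This makes its expected loss $o(r)$, whereas $\mathcal R_n/r$ is bounded away from zero if $F<\infty$.

By monotonicity in $F$, the optimum improves strictly on eigenvalue shrinkage for every non-Gaussian law and every spike $\lambda\ge\sqrt c$. The effective signal-to-noise ratio of the transformed PCA in \cite{JCL21,JCL23} is $\mu_+$. A Gaussian spike of that size has the overlap obtained by deleting the second term in \eqref{eq:m}, which is strictly smaller whenever $F>1$ and $m_F(\lambda)>0$.

The proof of Theorem~\ref{thm:lower} is an area argument, in the manner of \cite{DAM,RP19}. A better estimate of $u_k$ makes each further observation less informative. An estimator beating $m_k$ would leave too little total information to account for the accuracy reached with a much larger sample. Likelihood ratios against $\Sigma=I$ need not exist under our assumptions, so we compare with a slightly smoothed noise law.

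\section{Data representation}\label{sec:rep}

\subsection{One-sided transformations}

\begin{defn}[Transformed cross-covariance]
Let $G\in\R^{p\times n}$ be an independent standard Gaussian matrix. For a function $\varphi$ and $\sigma\ge0$, let $\bar\varphi$ be the average entry of $\varphi(Y)$, and set
\[
H=\varphi(Y)-\bar\varphi\mathbf 1\mathbf 1^\top+\sigma G,\qquad
S(\varphi,\sigma)=(YH^\top+HY^\top)/n .
\]
\end{defn}

The noise need not have a score function. The next lemma gives a substitute for its nonlinear part.

\begin{lem}[Score substitute]\label{lem:score}
Let $K=1$ or $1<K<F$, and let $\beta=\sqrt{K-1}$. There is a function $f$, the sum of an affine function and a smooth compactly supported one, with
\[
\E f(\xi)=\E\xi f(\xi)=0,\qquad \E f(\xi)^2\le1,\qquad \E f'(\xi)=\beta .
\]
\end{lem}

Call a matrix \emph{negligible} if it equals $E_1+E_2$ with operator norm $\|E_1\|=o_{\Prob}(1)$ and $\fr{E_2}=o_{\Prob}(\sqrt r)$. The following extends the fixed-rank expansions of \cite{PWBM,JCL21}.

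\begin{lem}[Linearization]\label{lem:lin}
If $\varphi\in C^2$ has bounded first and second derivatives, then
\[
H=\varphi(X)-\E\varphi(\xi)\mathbf 1\mathbf 1^\top+\sigma G+\E\varphi'(\xi)\,PX+\sqrt n\,E ,
\]
where $E$ is negligible.
\end{lem}

Let $Z=f(X)+\sigma_0G$, where $\sigma_0^2=1-\E f(\xi)^2$. The pairs $(X_{ij},Z_{ij})$ have identity covariance. By Lemma~\ref{lem:lin}, we effectively observe
\begin{equation}\label{eq:linear}
\tilde X=X+PX,\qquad \tilde Z=Z+\beta PX .
\end{equation}
Put $\ell_1=(1,0)^\top$ and $\ell_2=(1,\beta)^\top$. Along a spike with parameter $\gamma$, this pair has covariance
\[
M_\gamma=(I+\gamma\ell_2\ell_1^\top)(I+\gamma\ell_2\ell_1^\top)^\top
=I+\gamma(\ell_1\ell_2^\top+\ell_2\ell_1^\top)+\gamma^2\ell_2\ell_2^\top .
\]
Its trace and determinant show that its eigenvalues are $1+\mu_\pm$, with $K$ in place of $F$. For a trial value $a>0$ of $\gamma$, the Gaussian likelihood suggests the quadratic form
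\begin{equation}\label{eq:W}
W_a=I-M_a^{-1}=\begin{pmatrix}2\kappa-\kappa^2K&\kappa\beta\\ \kappa\beta&0\end{pmatrix},
\qquad \kappa=\frac a{1+a}.
\end{equation}
Its eigenvalues $\mu_\pm/(1+\mu_\pm)$ have the form of the optimal weights in heteroscedastic PCA \cite{HYFB}, except that one is negative when $K>1$. The zero entry in \eqref{eq:W} is the reason that only one side is transformed. The corresponding matrix is
\begin{equation}\label{eq:Sa}
S_a=S(\varphi_a,\kappa\beta\sigma_0),\qquad \varphi_a(x)=(\kappa-\kappa^2K/2)x+\kappa\beta f(x).
\end{equation}

\subsection{Choosing the transformations}

A \emph{candidate} is a finite sum $\sum_j\omega_j\{S(\varphi_j,\sigma_j)\}$, where $\omega_j$ acts on eigenvalues. Each $\omega_j$ is continuous, piecewise linear and compactly supported. Each $\varphi_j$ is a linear function plus a compactly supported $C^2$ spline. The $\sigma_j$ and all knots and coefficients are rational. List the candidates in order of description length.

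\begin{defn}[Estimator]\label{def:est}
Hold out $\lceil\sqrt n\rceil$ columns of $Y$, with second moment matrix $C_{\rm out}$. Compute the first $\lceil\log n\rceil$ candidates from the other columns. Let $\hat\Delta$ be the candidate $B$ minimizing $\fr B^2-2\ip{B,C_{\rm out}-I}$, and set $\hat\Sigma=I+\hat\Delta$.
\end{defn}

This takes polylogarithmically many matrix products and eigendecompositions. Sample splitting is used for ordinary eigenvalue shrinkage in \cite{Lam}.

\section{Conclusion}\label{sec:conc}

In the spiked covariance model, the Fisher information of the noise determines the optimal estimation error, and the noise law need not be known to reach it. The results concern uniformly random directions, so the lower bound is also a minimax lower bound, while structure such as sparsity may allow smaller errors. They use the symmetric square root of $\Sigma$, a choice which matters for non-Gaussian data. We give no convergence rate for the adaptive estimator, and the case of rank proportional to $p$ remains open.

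\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs for the spectral estimator}

We write whp for ``with probability tending to one'', and regard $m_K$ as a function of $\gamma$. Two standard facts are used repeatedly. First, a $p\times n$ matrix of i.i.d.\ centered entries with variance $\sigma^2$ and finite fourth moment has norm $\{1+\sqrt c+o_{\Prob}(1)\}\sigma\sqrt n$ \cite{YBK}. Second, for symmetric $A,B$,
\begin{equation}\label{eq:lip}
\fr{\omega(A)-\omega(B)}\le\mathrm{Lip}(\omega)\fr{A-B}.
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:score} and \ref{lem:lin}}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For $K=1$ take $f=0$. Otherwise choose $\psi$ with $(\E\psi')^2>K\E\psi^2$. Write $\psi(x)=\E\psi+\alpha x+\psi_0(x)$ with $\alpha=\E\xi\psi(\xi)$, and let $b=\E\psi_0'$. Then $(\alpha+b)^2>K(\alpha^2+\E\psi_0^2)$. By Cauchy--Schwarz, this forces $b^2>(K-1)\E\psi_0^2$. Take $f=\beta\psi_0/b$.
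\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We may assume $\E\varphi=0$. Let $\theta=\E\varphi'$, and let $P^\circ$ be $P$ with its diagonal removed. Put $d=\sum_i(UU^\top)_{ii}^2$, so that $\E d\le3r^2/p$. Both $|P_{ii}|$ and $(P^2)_{ii}$ are at most $C(UU^\top)_{ii}$. By Taylor's theorem, $\varphi(Y)-\varphi(X)-\theta PX=B+B'$, where
\[
B_{ij}=\{\varphi'(X_{ij})-\theta\}(P^\circ X)_{ij},\qquad |B'_{ij}|\le C|P_{ii}X_{ij}|+C(PX)_{ij}^2 .
\]
Thus $\E\fr{B'}^2\le Cn\E d=o(nr)$.

Given $U$, the columns of $B$ are i.i.d. A column $b$ satisfies $\E\|b\|^4\le Cr^2$, $\E b_i^2\le C(P^2)_{ii}$, and $\E b_ib_l=P_{il}^2\{\E\xi\varphi'(\xi)\}^2$ for $i\ne l$. Therefore
\[
\E(\fr{BB^\top}^2\mid U)\le n\E\|b\|^4+n^2\fr{\E bb^\top}^2\le C(nr^2+n^2d).
\]
The fourth powers of the singular values of $B/\sqrt n$ thus sum to $O_{\Prob}(r^2/p)$. Splitting the singular values at $(r/p)^{1/4}$ shows that $B/\sqrt n$ is negligible.

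Finally, $\bar\varphi\mathbf 1\mathbf 1^\top=J_p\varphi(Y)J_n$, where $J_p,J_n$ project onto constant vectors. This operation preserves negligibility, and $\fr{J_p\{\varphi(X)+\theta PX\}J_n}=O_{\Prob}(1)$ by a variance computation.
\end{proof}

\subsection{The linear model}

Fix $K$. The \emph{linear model} is \eqref{eq:linear}, with any i.i.d.\ centered pairs $(X_{ij},Z_{ij})$ having identity covariance and four moments, independent of $U$. It is \emph{Gaussian} if these pairs are. Put
\[
\tilde S_a=n^{-1}[\tilde X\ \tilde Z](W_a\otimes I_n)[\tilde X\ \tilde Z]^\top ,
\]
and let $S_a^0$ be the same matrix with $P=0$. Both have bounded norm whp, and their difference has rank at most $2r$. When $Z=f(X)+\sigma_0G$, Lemma~\ref{lem:lin} shows that $S_a-\tilde S_a$ is negligible.

Let $1>w_+>0\ge w_-$ be the eigenvalues of $W_a$. For $0<q<1/w_+$, define
\[
N(q)=W_a(I-qW_a)^{-1},\qquad x_a(q)=\frac cq+\tr N(q),\qquad t_\pm=\frac{qw_\pm}{1-qw_\pm}.
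\]
Then $-q^2x_a'(q)=c-t_+^2-t_-^2$, and $t_+^2+t_-^2$ increases from $0$ to $\infty$. So $x_a$ decreases to a minimum $e_a$ and then increases. For $x>e_a$, let $q(x)$ be the inverse of its decreasing branch.

\begin{prop}\label{prop:edge}
In the linear model, the largest eigenvalue of $S_a^0$ is at most $e_a+o_{\Prob}(1)$.
\end{prop}

\begin{proof}
In the Gaussian case, $S_a^0=n^{-1}\sum_\pm w_\pm Z_\pm Z_\pm^\top$ for independent standard Gaussian matrices $Z_\pm$. Its largest eigenvalue is
\[
\max_{\|v\|=1,\,y_+}\ \min_{y_-}\ \sum_\pm2\sqrt{|w_\pm|/n}\;v^\top Z_\pm y_\pm-\|y_+\|^2+\|y_-\|^2 .
\]
Whp we may restrict $y_\pm$ to a fixed large ball. Adding $\|y_\pm\|\eta_\pm$ to $v^\top Z_\pm y_\pm$, with independent standard normal $\eta_\pm$, then changes the value by $o_{\Prob}(1)$.

We use Gordon's inequality \cite{Gordon} in the following form. Suppose centered Gaussian processes satisfy $\E A_{ij}A_{lk}\ge\E B_{ij}B_{lk}$, with equality when $i=l$. Then, for deterministic $c_{ij}$, $\max_i\min_j(A_{ij}+c_{ij})$ is stochastically smaller than $\max_i\min_j(B_{ij}+c_{ij})$.

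Replace each $v^\top Z_\pm y_\pm+\|y_\pm\|\eta_\pm$ by $\ip{g_\pm,y_\pm}+\|y_\pm\|\ip{h_\pm,v}$, with independent standard Gaussian vectors. The covariance decreases by $(1-\ip{v,v'})(\|y_\pm\|\|y_\pm'\|-\ip{y_\pm,y_\pm'})$, so the inequality applies. Optimizing over $y_\pm$ in the new problem gives at most
\[
\max_{s_+^2+s_-^2\le c}\ \sum_\pm w_\pm\max(1+s_\pm,0)^2+o_{\Prob}(1).
\]
For either sign of $w$, if $q>0$ and $qw<1$, then $w\max(1+s,0)^2\le w/(1-qw)+s^2/q$. The maximum is therefore at most $x_a(q)$ for every $q$, as required.

In general, write $S_a^0=(XH_0^\top+H_0X^\top)/n$, with $H_0=(\kappa-\kappa^2K/2)X+\kappa\beta Z$. Approximate the entry pairs in $L^2$ by bounded centered pairs. By the norm bound, this changes $S_a^0$ and its Gaussian counterpart arbitrarily little. It thus suffices to transfer an upper bound on the spectrum from Gaussian to bounded pairs with the same covariance. The matrix
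\[
L(x)=\begin{pmatrix}xI&X/\sqrt n&H_0/\sqrt n\\ X^\top/\sqrt n&0&I\\ H_0^\top/\sqrt n&I&0\end{pmatrix}
\]
is singular exactly when $x$ is an eigenvalue of $S_a^0$.

The spectrum universality theorem of \cite{BvH} concerns a $d\times d$ symmetric matrix $L$ for which $L-\E L$ is a sum of independent centered symmetric matrices of norm at most $R$. With probability at least $1-de^{-t}$, its spectrum is within Hausdorff distance
\[
C(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)
\]
of that of a Gaussian matrix with the same mean and covariance. Here $\sigma^2=\|\E(L-\E L)^2\|$, and $\sigma_*^2$ is the largest variance of $v^\top Lw$ over unit vectors. For $L(x)$, we have $\sigma=O(1)$ and $\sigma_*,R=O(n^{-1/2})$, so the distance is $o_{\Prob}(1)$.

On any compact interval strictly above the Gaussian bound, block inversion shows that the Gaussian $L(x)$ has a uniformly bounded inverse whp. The same then holds for $L(x)$ on any fixed finite grid, with twice the bound. Since $L$ is 1-Lipschitz in $x$, it is invertible on the whole interval whp. As $\|S_a^0\|$ is bounded whp, the result follows.
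\end{proof}

\begin{prop}\label{prop:one}
Consider the Gaussian linear model with $P=\gamma uu^\top$, for fixed $\gamma>0$. Let $v$ be a leading unit eigenvector of $\tilde S_\gamma$.
\begin{enumerate}
\item[i.] If $m_K(\gamma)>0$, then $\ip{u,v}^2\to m_K(\gamma)$ in probability.
\item[ii.] Let $m_K(a)>0$ and $\varepsilon>0$. For every sufficiently small open interval $I_a\ni a$, there is a diffeomorphism $\theta_a$ from an interval in $(e_a,\infty)$ onto $I_a$ with the following property. For all $\gamma>0$ and $\chi\in C_c^\infty(I_a)$, extending $\chi\circ\theta_a$ by zero,
\[
\fr{(\chi\circ\theta_a)(\tilde S_a)-\chi(\gamma)vv^\top}\le\varepsilon|\chi(\gamma)|+o_{\Prob}(1).
\]
\end{enumerate}
\end{prop}

\begin{proof}
By rotation invariance, take $u$ to be the first coordinate vector. Let $z^\top$ be the first row of $[\tilde X\ \tilde Z]$, and $B$ the remaining rows divided by $\sqrt n$. These are independent, and $z$ has covariance $M_\gamma\otimes I_n$. Put $\mathbf W=W_a\otimes I_n$ and $S'=B\mathbf WB^\top$. Proposition~\ref{prop:edge} applies to $S'$. By interlacing, all eigenvalues of $\tilde S_a$ but the largest are at most $e_a+o_{\Prob}(1)$.

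Fix $x>e_a$ and let $R=(x-S')^{-1}$. The Marchenko--Pastur theorem with real weights \cite{SB95} says that the spectral distribution of $S'$ has a limit $\varrho$, and that $\tilde q(x)=c\int(x-t)^{-1}d\varrho(t)$ satisfies $x=c/\tilde q+\sum_\pm w_\pm/(1-\tilde qw_\pm)$ off the real axis. This identity extends to real $x>e_a$. There $\tilde q$ is positive, continuous, vanishes at infinity and cannot equal the minimizer of $x_a$. Hence $\tilde q(x)=q(x)=:q$, and $n^{-1}\tr R\to q$.

The Schur complement of $x-S'$ in $x-\tilde S_a$ is
\[
\Phi_n(x)=x-n^{-1}z^\top(\mathbf W+\mathbf WB^\top RB\mathbf W)z .
\]
Let $B_j$ be the two columns of $B$ from observation $j$, and $R_j$ the resolvent without them. Proposition~\ref{prop:edge} bounds $R_j$ too, so $\zeta_j=B_j^\top R_jB_j\to qI_2$. By Woodbury's identity, the $j$th $2\times2$ diagonal block of the matrix in parentheses is $(I-W_a\zeta_j)^{-1}W_a$, which tends to $N(q)$. These blocks are exchangeable, and the whole matrix has bounded norm whp. Concentration of the quadratic form in $z$ gives
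\begin{equation}\label{eq:Phi}
\Phi_n(x)\to\Phi(x,\gamma):=x-\tr\{M_\gamma N(q)\}
=\frac cq-2\gamma\,\ell_1^\top N(q)\ell_2-\gamma^2\,\ell_2^\top N(q)\ell_2 .
\end{equation}
Above the spectrum of $S'$, the function $\Phi_n$ is increasing and concave. The largest eigenvalue of $\tilde S_a$ exceeds such an $x$ exactly when $\Phi_n(x)<0$. At a zero of $\Phi_n$, the eigenvector has squared first coordinate $1/\Phi_n'$. By concavity, $\Phi_n'\to\partial_x\Phi$ locally uniformly in probability.

\emph{i.} Take $a=\gamma$, $m=m_K(\gamma)$ and $q=1-m$. Since $w_\pm=\mu_\pm/(1+\mu_\pm)$,
\[
t_\pm=\frac{(1-m)\mu_\pm}{1+m\mu_\pm}>-1,\qquad \mu_\pm-t_\pm=m\mu_\pm(1+t_\pm),
\]
and \eqref{eq:m} reads $c=\sum_\pm\mu_\pm t_\pm$. Put $A=\sum_\pm\mu_\pm t_\pm(1+t_\pm)>0$. Then
\[
-q^2x_\gamma'(q)=\sum_\pm t_\pm(\mu_\pm-t_\pm)=mA>0 .
\]
So $q$ lies on the decreasing branch, and $x_\gamma^*:=x_\gamma(1-m)>e_\gamma$. As a function of $q$, the right side of \eqref{eq:Phi} is $(c-\sum_\pm\mu_\pm t_\pm)/q$. At $q=1-m$ it vanishes, with derivative $-(c+\sum_\pm\mu_\pm t_\pm^2)/q^2=-A/q^2$. Hence $\partial_x\Phi(x_\gamma^*,\gamma)=1/m$. The largest eigenvalue therefore tends to $x_\gamma^*$, and the squared overlap to $m$.

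\emph{ii.} From \eqref{eq:W}, $N(q)=(W_a+q\kappa^2\beta^2I)/\det(I-qW_a)$, and
\[
\ell_1^\top W_a\ell_2=\kappa(1+K-\kappa K)>0,\qquad \ell_2^\top W_a\ell_2=\kappa K(2-\kappa)>0 .
\]
Thus $\Phi(x,\cdot)$ decreases strictly on $(0,\infty)$ and has a unique positive zero $\theta_a(x)$. By part i and the implicit function theorem, $\theta_a(x_a^*)=a$ and $\theta_a'(x_a^*)>0$. Restrict $\theta_a$ to a small neighborhood of $x_a^*$.

Whp the largest eigenvalue of $\tilde S_a$ is above $x$ if $\gamma>\theta_a(x)$, and below $x$ if $\gamma<\theta_a(x)$. Consequently $(\chi\circ\theta_a)(\tilde S_a)=\chi(\gamma)v_av_a^\top+o_{\Prob}(1)$ in Frobenius norm, where $v_a$ is the leading eigenvector of $\tilde S_a$. For $\gamma$ near $a$, the gap $x_\gamma^*-e_\gamma$ is bounded below by continuity, while $\|\tilde S_a-\tilde S_\gamma\|\le C|a-\gamma|$ whp. If $I_a$ is small enough, the Davis--Kahan theorem gives $\fr{v_av_a^\top-vv^\top}\le\varepsilon$ whp for each $\gamma\in I_a$.
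\end{proof}

\begin{prop}\label{prop:stable}
Let $\omega\in C_c^\infty(e_a,\infty)$ and $\varepsilon>0$. For sufficiently small $\eta>0$ the following holds. Let $S-\tilde S_a$ be the sum of a negligible matrix and one of norm at most $\eta$ whp, with $S$ symmetric. Let $\hat\omega$ be a fixed Lipschitz function, uniformly within $\eta$ of $\omega$ and supported within $\eta$ of its support. Then $\fr{\hat\omega(S)-\omega(\tilde S_a)}\le\varepsilon\sqrt r$ whp. Also, $\omega(\tilde S_a)$ has rank at most $2r$ whp.
\end{prop}

\begin{proof}
Write $S=\tilde S_a+E_1+E_2$ with symmetric $E_i$, $\|E_1\|\le2\eta$ whp and $\fr{E_2}=o_{\Prob}(\sqrt r)$. By \eqref{eq:lip} we may discard $E_2$. By Proposition~\ref{prop:edge}, the spectra of $S_a^0$ and $S_a^0+E_1$ lie below both supports whp. So $\omega(\tilde S_a)$ and $\hat\omega(\tilde S_a+E_1)$ have rank at most $2r$. Their difference has arbitrarily small operator norm for small $\eta$, by polynomial approximation of $\omega$.
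\end{proof}

The next result reduces any number of spikes to a single Gaussian one. Its trace expansion is that of infinitesimal free probability \cite{Shl}.

\begin{prop}\label{prop:add}
Fix $a_1,\ldots,a_J>0$ and $\omega_j\in C_c^\infty(e_{a_j},\infty)$. Let $Q$ be a fixed noncommutative polynomial, without constant term, in $\omega_1(S_{a_1}),\ldots,\omega_J(S_{a_J})$, $P$ and $UU^\top$. Then
\[
\fr Q^2=\sum_{k=1}^r L(\gamma_k)+o_{\Prob}(r),
\]
where $L(\gamma)$ is the limit in probability of the same expression, with $\tilde S_{a_j}$ in place of $S_{a_j}$, in the Gaussian linear model with one spike $\gamma$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:stable}, we may replace $S_{a_j}$ by $\tilde S_{a_j}$ and work in a linear model. Choose polynomials $\pi_j$ within $\eta\le1$ of $\omega_j$ in $C^1$ norm, on a fixed interval containing all the spectra whp. Since $\omega_j(S_{a_j}^0)=0$ whp, applying \eqref{eq:lip} to $\omega_j-\pi_j$ gives
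\[
\fr{\omega_j(\tilde S_{a_j})-\{\pi_j(\tilde S_{a_j})-\pi_j(S^0_{a_j})\}}\le C\eta\sqrt r .
\]
Substitute the expressions in braces into $Q$, obtaining $Q_\eta$. All factors have operator norm $O(1)$ and Frobenius norm $O(\sqrt r)$, uniformly in $\eta$. Hence $|\fr Q^2-\fr{Q_\eta}^2|\le C\eta r$ whp.

Every monomial of $Q_\eta$ contains $P$ or $UU^\top$. So $\fr{Q_\eta}^2$ is a fixed linear combination of terms
\[
\tr\prod_{i=1}^s\Gamma^{b_i}U^\top A_iU,\qquad \Gamma=\diag(\gamma_k),
\]
where each $A_i$ is a possibly empty word in $XX^\top/n$, $XZ^\top/n$ and $ZX^\top/n$.

For such a word, $p^{-1}\tr A$ converges in probability to a number $\tau(A)$ that does not depend on the entry law. This is the usual moment computation. After truncation, justified by the norm bound, only closed walks traversing each edge of a tree twice contribute to the limiting mean. Their weights involve only second moments, and the variance tends to zero.

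As $U$ is uniform and independent of $A$, each entry of $U^\top AU-(p^{-1}\tr A)I$ has conditional second moment at most $C\|A\|^2/p$. Hence $\fr{U^\top AU-\tau(A)I}=o_{\Prob}(\sqrt r)$, and the displayed trace equals
\[
\prod_i\tau(A_i)\sum_k\gamma_k^{b_1+\cdots+b_s}+o_{\Prob}(r).
\]
Thus $\fr{Q_\eta}^2=\sum_kL_\eta(\gamma_k)+o_{\Prob}(r)$, for a polynomial $L_\eta$ common to all linear models. Applying this to one Gaussian spike shows that $|L_\eta-L_{\eta'}|\le C(\eta+\eta')$ on the allowed range of $\gamma$, and that the limit as $\eta\to0$ is $L$.
\end{proof}

\begin{prop}\label{prop:oracle}
For every $\varepsilon>0$, there are $K$, a sum $\Delta_0=\sum_{j\le J}\omega_j(S_{a_j})$ with terms as in Proposition~\ref{prop:add}, and a symmetric matrix $T$ computed from $(Y,G)$, with rank at most $2Jr$ and norm at most $J$, such that whp
\begin{align}
\fr{\Delta_0-\Delta}^2&\le\mathcal R_n+\varepsilon r,\label{eq:o1}\\
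\fr{TU-U}^2&\le\textstyle\sum_k(1-m_k)+\varepsilon r,\label{eq:o2}\\
\fr{T\Delta T}^2&\le\textstyle\sum_k\lambda_k^2m_k^2+\varepsilon r.\label{eq:o3}
\end{align}
\end{prop}

\begin{proof}
Let $\mathcal J$ be the allowed compact range of $\gamma$, and let $\lambda(\gamma)=2\gamma+\gamma^2$. Choose $K$ as in Lemma~\ref{lem:score} with $|m_K-m_F|\le\varepsilon$ on $\mathcal J$. This is possible by Dini's theorem, also when $F=\infty$.

Cover $\{\gamma\in\mathcal J:m_K(\gamma)\ge\varepsilon\}$ by finitely many intervals $I_{a_j}$ from Proposition~\ref{prop:one}. Take them small enough that, on each, $m_K>0$ and $\lambda m_K$ varies by at most $\varepsilon$. Choose nonnegative $\chi_j\in C_c^\infty(I_{a_j})$ whose sum $\chi$ is at most one, and equals one on the covered set. Define
\[
T_j=(\chi_j\circ\theta_{a_j})(S_{a_j}),\qquad T=\sum_jT_j,\qquad \Delta_0=\sum_j\lambda(a_j)m_K(a_j)T_j .
\]
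Consider one Gaussian spike $\gamma\in\mathcal J$, and evaluate $\chi$, $\lambda$ and $m=m_K$ there. By Proposition~\ref{prop:one}, $T=\chi vv^\top$ and $\Delta_0=\chi\lambda m\,vv^\top$, up to Frobenius errors $O(\varepsilon)+o_{\Prob}(1)$. The constants depend only on $\lambda_{\max}$. Up to $O(\varepsilon)$, the left sides of \eqref{eq:o1}--\eqref{eq:o3} therefore have limits
\[
\lambda^2(1-m^2)+\lambda^2m^2(1-\chi)^2,\qquad 1-m+m(1-\chi)^2,\qquad \chi^4\lambda^2m^2 .
\]
Here $m(1-\chi)\le\varepsilon$. Since $\Delta=2P+P^2$ and $\fr{TU-U}=\fr{(T-I)UU^\top}$, Proposition~\ref{prop:add} gives the three bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices.

Finally, keep only the $2Jr$ largest eigenvalues of $T$. By Proposition~\ref{prop:stable}, this changes $T$ by $o_{\Prob}(\sqrt r)$ in Frobenius norm.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}, part i}

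\begin{proof}
Removing $\lceil\sqrt n\rceil$ columns does not change $c$. Fix $\varepsilon$ and take $\Delta_0$ from Proposition~\ref{prop:oracle}. Additive constants in $\varphi$ do not affect $S(\varphi,\sigma)$. Approximate the slopes and noise levels in \eqref{eq:Sa} by rationals, and the compactly supported parts by rational splines in $C^1$ norm. Approximate the $\omega_j$ uniformly by rational piecewise linear functions. Lemma~\ref{lem:lin}, the norm bound and Proposition~\ref{prop:stable} give a fixed candidate $B_0$ with $\fr{B_0-\Delta}^2\le\mathcal R_n+2\varepsilon r$ whp. For large $n$, it is among those computed.

Given $U$ and the candidates, $\ip{B,C_{\rm out}-\Sigma}$ has mean zero and variance at most $C\fr B^2/\sqrt n$. By Chebyshev's inequality and a union bound, whp its absolute value is at most $n^{-1/8}\fr B$ for all computed $B$. On this event,
\[
\fr{\hat\Delta-\Delta}^2\le\fr{B_0-\Delta}^2+2n^{-1/8}(\fr{\hat\Delta}+\fr{B_0}).
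\]
Since $\fr{\hat\Delta}\le\fr{\hat\Delta-\Delta}+\lambda_{\max}\sqrt r$, the loss is at most $\mathcal R_n+3\varepsilon r$ whp.
\end{proof}

\section{Proofs of optimality}

Theorem~\ref{thm:lower} is trivial when $F=\infty$, so assume for now that $F<\infty$. In the next two propositions, $\gamma_p\to\gamma>0$ and $u$ is uniform on the unit sphere. We let $\Prob_u$ be the law of $y=(I+\gamma_puu^\top)x$, where $x$ has i.i.d.\ entries with density $g$. Define
\[
\Psi(t)=\tfrac12\sum_\pm\{t\mu_\pm-\log(1+t\mu_\pm)\},\qquad 0\le t\le1 .
\]
This function is strictly increasing, and $\Psi(1)=\gamma+\gamma^2F/2-\log(1+\gamma)$.

\subsection{The information in one observation}

\begin{prop}\label{prop:kl}
Let $g_s$ be the density of $\xi+s\zeta$, with $\zeta$ an independent standard logistic variable. For fixed $R>0$ and $s=R/\sqrt p$,
\[
\limsup\E\KL(\Prob_u\|g_s^{\otimes p})\le\Psi(1)+3\gamma^2/R^2 .
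\]
\end{prop}

\begin{proof}
The logistic score $\eta(z)=\tanh(z/2)$ satisfies $|\eta|\le1$, $\E\eta(\zeta)=0$ and $\E\zeta\eta(\zeta)=1$. The first two derivatives of the logistic density are bounded in absolute value by the density itself. So $h_s=-g_s'/g_s$ satisfies $|h_s|\le1/s$ and $|h_s'|\le2/s^2$. Put
\[
k_s(t)=s^{-2}\,\E\log\frac{g(\xi)}{g_s(\xi+st)},\qquad j_s(t)=\E\,\xi h_s(\xi+st).
\]
We claim that, as $s\to0$ and locally uniformly in $t$,
\begin{equation}\label{eq:kj}
k_s(t)\to Ft^2/2,\qquad j_s(t)\to1,
\end{equation}
and that $0\le k_s(t)\le C(1+|t|)^3$ and $|j_s(t)|\le C(1+|t|)$ for all $s,t$.

The function $\psi=\sqrt g$ is locally absolutely continuous, with $\int\psi'^2=F/4$. Let $\mathcal M$ be the uncentered Hardy--Littlewood maximal function of $\psi'$. Then $\mathcal M\in L^2$, and $|\psi(x+y)-\psi(x)|\le|y|\mathcal M(x)$. Fix a real $x$ with $\mathcal M(x)<\infty$, and suppress it from the notation. Set
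\[
e=\psi(x+st-s\zeta)-\psi(x),\qquad \tilde g=g_s(x+st),\qquad w=\frac{\psi}{2s\mathcal M},\qquad \tau=1+|t| .
\]
Then $|e|\le s\mathcal M|t-\zeta|$, and
\begin{equation}\label{eq:local}
\tilde g=\E(\psi+e)^2,\qquad s\tilde g\,h_s(x+st)=\E\{\eta(\zeta)(2\psi e+e^2)\}.
\end{equation}
In particular, $|\sqrt{\tilde g}-\psi|\le Cs\mathcal M\tau$ and $\tilde g\ge\frac14g\,\Prob(|t-\zeta|\le w)$. Also $s^2k_s(t)=\int\mathcal I\,dx$, where $\mathcal I=g\log(g/\tilde g)-g+\tilde g\ge0$.

If $w\ge\tau$, then $\tilde g\ge g/C$. Hence $\mathcal I\le(g-\tilde g)^2/\tilde g\le Cs^2\mathcal M^2\tau^2$, and \eqref{eq:local} gives $\psi|h_s(x+st)|\le C\mathcal M\tau$.

If $w<\tau$, then $\tilde g\le Cs^2\mathcal M^2\tau^2$ and $g=4s^2\mathcal M^2w^2$. For $w>0$ we also have $\log(g/\tilde g)\le C\tau+\log_+(1/w)$. Hence $\mathcal I\le Cs^2\mathcal M^2\tau^3$. Moreover $\psi|h_s(x+st)|\le\psi/s\le2\mathcal M\tau$.

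The integrands defining $k_s$ and $j_s$ are therefore dominated by $C\tau^3\mathcal M^2$ and $C\tau|x|\psi\mathcal M$, which are integrable. This proves the two bounds.

Now let $s\to0$ along a sequence on which $t$ converges. For almost every $x$, $e/s\to\psi'(x)(t-\zeta)$, and $\psi'(x)=0$ if $\psi(x)=0$. By \eqref{eq:local}, $\mathcal I/s^2\to2t^2\psi'^2$ and $g\,h_s(x+st)\to-g'$. Dominated convergence and $-\int xg'=1$ prove \eqref{eq:kj}.

By a change of variables,
\[
\KL(\Prob_u\|g_s^{\otimes p})=-\log(1+\gamma_p)+\sum_i\E\left\{\log\frac{g(x_i)}{g_s(y_i)}\,\Big|\,u\right\}.
\]
Write $y_i=x_i+st_i+\gamma_pu_i^2x_i$, where $st_i=\gamma_pu_i\sum_{l\ne i}u_lx_l$. The pair $(u_i,t_i)$ is independent of $x_i$. Expand $-\log g_s$ about $x_i+st_i$ and use exchangeability. The expected sum is at most
\[
R^2\E k_s(t_1)+\gamma_p\E\{pu_1^2j_s(t_1)\}+\gamma_p^2p\,\E u_1^4/s^2 .
\]
Here $R^2\E t_1^2\le\gamma_p^2$, $\E pu_1^2=1$ and $\E u_1^4\le3/p^2$. The fourth moments of $t_1$ and $pu_1^2$ are bounded, so our bounds on $k_s,j_s$ give uniform integrability. By \eqref{eq:kj}, the upper limit is at most $\gamma^2F/2+\gamma+3\gamma^2/R^2$.
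\end{proof}

\begin{prop}\label{prop:info}
Let $\mathcal O$ be any random element such that $x$ is independent of $(u,\mathcal O)$. Let $v$ be a unit vector determined by $\mathcal O$. If $\liminf\E\ip{u,v}^2\ge t$, where $t\in[0,1]$, then the conditional mutual information satisfies
\[
\limsup I(u;y\mid\mathcal O)\le\Psi(1)-\Psi(t).
\]
\end{prop}

\begin{proof}
We may assume $\|v\|_\infty\le p^{-1/8}$. To see this, delete the coordinates of $v$ exceeding $p^{-1/4}$ in absolute value. Their $\ell^1$ norm is at most $p^{1/4}$, and $\|u\|_\infty\le p^{-1/3}$ whp, so $\ip{u,v}$ changes by $o_{\Prob}(1)$. Normalize the remainder if its norm is at least $p^{-1/8}$, and otherwise use the constant unit vector.

Take $K$ and $f$ from Lemma~\ref{lem:score}. Append to $y$ an independent standard normal variable $y_0$, which does not change the information. Set
\[
z=(v^\top y,\ v^\top f(y)+\sigma_0y_0)^\top,\qquad \mathbb Q_0=g_s^{\otimes p}\otimes N(0,1),\qquad s=R/\sqrt p .
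\]
For bounded continuous $\phi$, let $\mathbb Q_v$ have density proportional to $e^{\phi(z)}$ with respect to $\mathbb Q_0$. Conditional mutual information is at most the expected divergence from any law determined by $\mathcal O$. Using $\mathbb Q_v$,
\begin{equation}\label{eq:var}
I(u;y\mid\mathcal O)\le\E\KL(\Prob_u\|g_s^{\otimes p})-\E\phi(z)+\E\log\E_{\mathbb Q_0}e^{\phi(z)} .
\end{equation}
Under $\mathbb Q_0$, each $f(y_i)$ has mean $O(1/p)$, so Lyapunov's theorem gives $z\Rightarrow N(0,I_2)$. Under $\Prob_u$, with $\rho=\ip{u,v}$, Taylor's theorem gives
\[
v^\top f(y)=v^\top f(x)+\gamma\beta\rho\,u^\top x+o_{\Prob}(1).
\]
Indeed, $\sum_iv_iu_if'(x_i)$ has mean $\beta\rho$ and variance $O(\|v\|_\infty^2)$, and the remainder is $O\{\|v\|_\infty(u^\top x)^2\}$. Thus $z$ is asymptotically centered normal with covariance $M(\rho^2)$, where $M(b)=I+b(M_\gamma-I)$. By passing to subsequences, both approximations are uniform over unit $u,v$ with coordinates at most $p^{-1/8}$.

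Let $\phi_0(z)=\frac12z^\top\{I-M(t)^{-1}\}z$. Under $N(0,I_2)$, $\log\E e^{\phi_0}=\frac12\log\det M(t)$. Under $N\{0,M(b)\}$, the mean of $\phi_0$ is affine and nondecreasing in $b$, and equals $\frac12\tr\{M(t)-I\}$ at $b=t$.

Use $\phi_0$ clipped to $[-B,B]$ in \eqref{eq:var}. Let $p\to\infty$ and then $B\to\infty$. The last two terms contribute at most $-\Psi(t)$, evaluated with $K$ in place of $F$. Apply Proposition~\ref{prop:kl}, and let $R\to\infty$ and $K\to F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{i.} Suppose the claim fails. Pass to a subsequence with indices $k=k_n$ on which it fails by a fixed amount and $\gamma_k\to\gamma$. Write $u=u_k$, and let $m(\alpha)$ be the overlap of Definition~\ref{def:m} for $\gamma$ and aspect ratio $1/\alpha$, with $m(0)=0$. It is continuous, nondecreasing and tends to one. With $\alpha_0=1/c$, there is $b\in(m(\alpha_0),1)$ such that $\liminf\E\|Vu\|^2\ge b$. Define
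\[
\bar m(\alpha)=\max\{m(\alpha),\ b\,\mathbf 1(\alpha\ge\alpha_0)\}.
\]
Extend the columns of $X$ to an infinite i.i.d.\ sequence $x_j$, and put $y_j=(I+\gamma_kuu^\top)x_j$. Let $\mathcal G$ comprise the other columns of $U$ and all auxiliary randomness. As the spikes are orthogonal, $Y$ is determined by $\mathcal G,y_1,\ldots,y_n$. Given $\mathcal G$, the vector $u$ is uniform on the unit sphere of a subspace of dimension $p-r+1$.

Fix $\varepsilon>0$, a number $A>\alpha_0$ with $m(A)>b$, and a grid $0=s_0<\cdots<s_L=A$ containing $\alpha_0$. Put $n_l=\lfloor s_lp\rfloor$, except that $n_l=n$ at $\alpha_0$. For each $l\ge1$, there is a projection $V_l$ of rank $o(p)$, determined by $\mathcal G,y_1,\ldots,y_{n_l}$, with
\[
\liminf\E\|V_lu\|^2\ge\bar m(s_l)-\varepsilon .
\]
If $\bar m(s_l)>m(s_l)$, use $V$. Otherwise apply Proposition~\ref{prop:oracle} to the rank-one sample $y_1,\ldots,y_{n_l}$, project onto a nonzero subspace of bounded dimension containing the range of $T$, and use \eqref{eq:o2}. In this second case, which includes $l=L$, we may also take $\|V_lu\|^2\ge m(s_l)-\varepsilon$ whp.

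Choose an $\varepsilon$-net of the unit sphere in the range of $V_l$, of size $e^{o(p)}$. Let $v_l$ be its point maximizing $\ip{u,v_l}$, so that $\ip{u,v_l}^2\ge\|V_lu\|^2-2\varepsilon$. Reveal the $y_j$ in order, and reveal $v_l$ just after $y_{n_l}$. Each $v_l$ adds $o(p)$ to the information about $u$. Apply Proposition~\ref{prop:info} to the most informative $y_j$ in each block. The chain rule gives
\[
\limsup\frac1pI(u;v_L\mid\mathcal G)\le\sum_{l<L}(s_{l+1}-s_l)\big[\Psi(1)-\Psi\{(\bar m(s_l)-3\varepsilon)_+\}\big].
\]
On the other hand, $\ip{u,v_L}^2\ge t:=m(A)-3\varepsilon$ whp. If $u$ and $v_L$ were independent given $\mathcal G$, this event would have probability at most $(1-t)^{(p-r)/2}$, by the spherical cap bound. Data processing therefore gives
\[
\liminf\frac1pI(u;v_L\mid\mathcal G)\ge-\tfrac12\log(1-t).
\]
Letting $\varepsilon\to0$ and refining the grid,
\begin{equation}\label{eq:area}
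-\tfrac12\log\{1-m(A)\}\le\int_0^A[\Psi(1)-\Psi\{\bar m(\alpha)\}]\,d\alpha .
\end{equation}

Equation \eqref{eq:m} says that $\alpha\Psi'(m)=m/\{2(1-m)\}$ at $m=m(\alpha)$. Integration by parts gives
\[
\int_0^A[\Psi(1)-\Psi\{m(\alpha)\}]\,d\alpha=-\tfrac12\log\{1-m(A)\}+\delta_A,
\]
where, with $m=m(A)$,
\[
\delta_A=A\{\Psi(1)-\Psi(m)\}-\frac m2=\frac m2\left\{\frac{\Psi(1)-\Psi(m)}{(1-m)\Psi'(m)}-1\right\}.
\]
Thus $\delta_A\to0$ as $A\to\infty$. But \eqref{eq:area} implies $\int_0^A\{\Psi(\bar m)-\Psi(m)\}\,d\alpha\le\delta_A$, and the left side is a positive constant for all large $A$. This is a contradiction.

\emph{ii.} This argument applies to every $F\in[1,\infty]$. Let $\bar\Delta=\E(\Delta\mid Y)$. The smallest possible risk is $\sum_k\lambda_k^2-\E\fr{\bar\Delta}^2$. The matrix $\bar\Delta$ is positive semidefinite, with norm at most $\lambda_{\max}$ and trace at most $\lambda_{\max}r$.

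Fix $\varepsilon\in(0,1)$, and let $B$ be the part of $\bar\Delta$ with eigenvalues above $\varepsilon$. Take $T$ from Proposition~\ref{prop:oracle}, and let $V$ project onto the sum of the ranges of $B$ and $T$. Its rank is $O(r)$. Since $\|T\|\le J$, the bounds \eqref{eq:o2} and \eqref{eq:o3} also hold in expectation, up to $o(r)$. By Pythagoras and part i,
\[
\E\fr{TU-VU}^2=\E\fr{TU-U}^2-\E\fr{U-VU}^2\le\varepsilon r+o(r).
\]
Now
\[
\ip{B,\Delta}=\fr{B^{1/2}VU\Lambda^{1/2}}^2\le\fr{B^{1/2}TU\Lambda^{1/2}}^2+2\lambda_{\max}^2\sqrt r\,\fr{TU-VU}.
\]
The first term on the right is at most $\ip{\bar\Delta,T\Delta T}$, and $\ip{\bar\Delta-B,\Delta}\le\varepsilon\lambda_{\max}r$. So for large $n$, with $C$ depending only on $\lambda_{\max}$,
\[
\E\fr{\bar\Delta}^2=\E\ip{\bar\Delta,\Delta}\le\E\ip{\bar\Delta,T\Delta T}+C\sqrt\varepsilon\,r .
\]
Expanding the square and using \eqref{eq:o3},
\begin{equation}\label{eq:bayes}
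0\le\E\fr{\bar\Delta-T\Delta T}^2\le\sum_k\lambda_k^2m_k^2-\E\fr{\bar\Delta}^2+C\sqrt\varepsilon\,r .
\end{equation}
As $\varepsilon$ is arbitrary, the risk is at least $\mathcal R_n-o(r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}, part ii}

\begin{proof}
Replace $\hat\Delta$ by zero when $\fr{\hat\Delta}>3\lambda_{\max}\sqrt r$. By part i this has vanishing probability, and the modified estimator has risk at most $\mathcal R_n+o(r)$. Together with Theorem~\ref{thm:lower}, this gives
\[
\E\fr{\hat\Delta-\bar\Delta}^2=o(r),\qquad \E\fr{\bar\Delta}^2=\sum_k\lambda_k^2m_k^2+o(r).
\]
By \eqref{eq:bayes}, $\E\fr{\hat\Delta-T\Delta T}^2\le C\sqrt\varepsilon\,r$ for large $n$.

The matrix $T\Delta T$ is positive semidefinite of rank at most $r$, and $\hat V$ maximizes $\tr(\hat V\hat\Delta)$ among projections of rank $r$. Comparing $\hat V$ with a rank-$r$ projection whose range contains that of $T\Delta T$,
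\[
\lambda_{\min}\fr{(I-\hat V)TU}^2\le\tr\{(I-\hat V)T\Delta T\}\le2\sqrt r\,\fr{\hat\Delta-T\Delta T}.
\]
Finally, $\fr{(I-\hat V)U}\le\fr{U-TU}+\fr{(I-\hat V)TU}$. Using \eqref{eq:o2} and letting $\varepsilon\to0$, we obtain $\E\fr{\hat VU}^2\ge\sum_km_k-o(r)$. The reverse inequality is part i of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
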